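# How Many Random Projections Is a Designed Configuration Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an angle test can gain from a careful choice of its projection vectors. Say that a configuration of $m$ unit vectors in $\mathbb R^d$ has *bonus* $B$ if the expected cosine of its reference angle equals that of $m+B$ independent random unit vectors. We determine the largest bonus, including the leading constant, when $m=d^\alpha$ for any fixed non-integer $\alpha>1$. With $k=\lceil\alpha\rceil$, it is asymptotic to $(2\ln m)^{2k-1}/(2(2k-1)!)$. Among antipodal configurations it is asymptotic to $(2\ln m)^{2k-2}/(2k-2)!$. In particular, the multi-cross-polytope of Lu, Xiao and Ishikawa is asymptotically the best antipodal configuration for $\alpha<2$, but optimal configurations contain almost no antipodal pairs.

## 1 Introduction

Projection-based similarity search replaces a unit vector $v$ by the closest member of a set $S=\{u_1,\dots,u_m\}\subset\mathbb S^{d-1}$. Lu, Xiao and Ishikawa (2025) showed that, after a random rotation, the accuracy of the resulting angle tests is governed by the angle between $v$ and this member, called the reference angle. They therefore seek to maximize
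$$J(S)=\mathbb E_{v\sim U(\mathbb S^{d-1})}\max_{u\in S}\langle u,v\rangle .$$
They proved that random antipodal pairs beat independent points. They also observed that a union $S_{\rm pol}$ of randomly rotated cross-polytopes does slightly better still. The measured gains are small, and it is unclear whether larger ones are possible. This leads to two problems.

**Problem 1.1 (Value of design).** How many extra random projection vectors are needed to match the best configuration of size $m$?

**Problem 1.2 (Cost of antipodality).** How much of this advantage is lost by requiring $S=-S$?

Let $g\sim\mathcal N(0,I_d)$ and $w(S)=\mathbb E\max_i\langle g,u_i\rangle=\mathbb E\|g\|\cdot J(S)$. Let $w_0$ be the expected maximum of $m$ independent standard Gaussians. The strongest general bound we know comes from the recent proof of the simplex mean width conjecture.

**Lemma 1.3** (Corollary 2.7 in Mulgund (2026)). *Every configuration of $m$ unit vectors satisfies $w(S)\le\sqrt{m/(m-1)}\,w_0$.*

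This bound is attained for $m\le d+1$, but it does not involve $d$. For $m\gg d$ it leaves room for an advantage of about $(m/d)\ln^2m$ vectors. We close this gap using two observations. (1) For competitive configurations, the loss in $w(S)$ is bounded below by a pair energy, even when some vectors are strongly correlated. (2) Balancing the $\ell$-th moment of $S$ is worth about $(2\ln m)^\ell/(2\,\ell!)$ vectors. Antipodal pairs balance all odd moments, but their own energy cancels the reward for doing so.

Our contributions are as follows.

(1) For polynomial $m$, we show that no design is worth more than polylogarithmically many extra random vectors (Sec. 4).

(2) We give matching constructions, with and without antipodality. This solves both problems whenever $\log_d m$ stays away from the integers (Sec. 5).

(3) For $d^{1+\varepsilon}\le m\le d^{2-\varepsilon}$, we show that $S_{\rm pol}$ is asymptotically worth $2\ln^2m$ extra vectors, whereas the optimum is worth $\frac23\ln^3m$ (Sec. 6).

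## 2 Related Work

Extreme projections underlie cross-polytope hashing (Andoni et al., 2015) and CEOs (Pham, 2021). The quantity $2J(S)$ is the mean width of the convex hull of $S$. Kabluchko et al. (2015) compared its asymptotics for regular polytopes. The inequality of Šidák (1967) bounds it for antipodal sets, again without reference to $d$. Hoehner and Kur (2025) used that inequality to show that random antipodal caps are optimal partial coverings to first order. We are not aware of an earlier result that identifies the gap between optimal and random configurations for $m\gg d$.

Our upper bound combines the identity of Plackett (1954), derivative estimates in the spirit of Bentkus (1990), and the polynomial-minorant method for energies (see Cohn and Kumar, 2007). A preliminary estimate uses the centered Gaussian product inequality and the tilting argument of Mulgund (2026).

Our construction follows Kuperberg (2006) in thinning a product distribution by a BCH code. It also uses the odd-cycle-free Cayley graphs of Alon (1994) and Alon and Kahale (1998). The non-antipodal 3-designs of Cameron et al. (1978) suggested that antipodality could be harmful. Dillon (2025) studies designs of fixed strength in high dimension. We need only approximate designs, but they must have small inner products.

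## 3 The Bonus of a Configuration

Let $F$ be the distribution function of one coordinate of a uniform unit vector. For real $n\ge1$, put
$$R(n)=1-\int_{-1}^1F(y)^n\,dy.$$
For integer $n$, this is the expected value of $J$ for $n$ independent uniform points. The function $R$ is increasing and concave, with range $[0,1)$.

**Definition 3.1.** The *bonus* $B(S)$ is defined by $J(S)=R(m+B(S))$.

**Theorem 3.2.** *Fix an integer $k\ge2$ and $\varepsilon\in(0,1/2)$. Let $m\to\infty$ with $m\le d^{k-\varepsilon}$, and put*
$$B_k=\frac{(2\ln m)^{2k-1}}{2\,(2k-1)!},\qquad B_k^{\pm}=\frac{(2\ln m)^{2k-2}}{(2k-2)!}.$$

*(1) Every $m$-point set $S\subset\mathbb S^{d-1}$ satisfies $B(S)\le(1+o(1))B_k$. If $S=-S$, then $B(S)\le(1+o(1))B_k^\pm$.*

*(2) If also $m\ge d^{k-1+\varepsilon}$, both bounds are attained up to a factor $1+o(1)$, the second for even $m$.*

Remarks. (1) **(Location of the jumps)** The exponent rises by two whenever $m$ passes a power of $d$. This agrees with the bound of Delsarte et al. (1977), by which a spherical $(2k-1)$-design has $\Omega(d^{k-1})$ points.

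(2) **(Scope)** The theorem is asymptotic, and we claim no numerical accuracy at practical sizes. For $m=d^{k+o(1)}$, part (1) applies with $k+1$, but we do not determine the optimum there.

## 4 Analysis of the Bonus

Throughout, $m\le d^{k-\varepsilon}$ is large and $t=\sqrt{2\ln m}$. The positive constants $C,c$ may change from line to line. They depend only on $k$, $\varepsilon$, and any constant $c_0>0$ named in a hypothesis. All error terms are uniform in $S$.

Write $\rho_{ij}=\langle u_i,u_j\rangle$, and let $\operatorname{Av}$ denote the average over pairs $i<j$. Let $a(S)$ be the fraction of points whose antipode lies in $S$. Define
$$\sigma^2=\frac1{m^2}\sum_{i,j}\rho_{ij}^2,\qquad \mathcal E=\operatorname{Av}\rho_{ij}^{2k},\qquad \Delta_\ell=\frac1m\sum_iu_i^{\otimes\ell}-M_\ell,$$
where $M_\ell=\mathbb E\,u^{\otimes\ell}$ for uniform $u$. Tensor norms are Hilbert–Schmidt norms. The random baseline is $W(n)=\mathbb E\|g\|\cdot R(n)$.

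We interpolate between independent Gaussians and $X_i=\langle g,u_i\rangle$. With independent standard Gaussians $Z_i$, set
$$s=\sqrt{1-\theta},\qquad Y_i=\sqrt\theta X_i+sZ_i,\qquad V(\theta,\tau)=\mathbb P[\max_iY_i\le\tau].$$
Let $\partial_i$ denote differentiation in the threshold of $Y_i$ alone. Plackett's identity gives $\partial_\theta V=\mathcal LV$, where $\mathcal L=\sum_{i<j}\rho_{ij}\partial_i\partial_j$. Moreover,
$$q_{ij}:=\partial_i\partial_jV=\varphi_{\theta\rho_{ij}}G_{ij},\qquad \varphi_r=\frac{e^{-\tau^2/(1+r)}}{2\pi\sqrt{1-r^2}},$$
where $G_{ij}=\mathbb P[Y_l\le\tau\text{ for all }l\ne i,j\mid Y_i=Y_j=\tau]$.

Let $\varphi,\Phi$ be the standard Gaussian density and distribution function, and let $p=1-\Phi$. Define $\tau_0$ by $mp(\tau_0)=2t^2$. Put $I=[\tau_0,3t]$ and $\theta_1=1-m^{-10}$. The symbol $\iint$ means integration over $(\tau,\theta)\in I\times[0,\theta_1]$. With $Q_{ij}=\binom m2\rho_{ij}\iint q_{ij}$, we have (Appendix B.1)
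$$w_0-w(S)=\operatorname{Av}Q_{ij}+\vartheta+O(m^{-3}),\qquad 0\le\vartheta\le4t\,V(\theta_1,\tau_0).\tag{1}$$

We compare $Q_{ij}$ with the pair energy
$$h(\rho)=\binom m2\int_I\Phi(\tau)^{m-2}\int_0^\rho\varphi_r\,dr\,d\tau .$$
Let $c_\ell$, $\ell\ge1$, be its Taylor coefficients at $0$, and put $h_*(\rho)=h(\rho)-\sum_{\ell<2k}c_\ell\rho^\ell$.

**Lemma 4.1.** *For $\ell\le2k$, $c_\ell\sim t^{2\ell-1}/(2\,\ell!)$. Also $h(-1)=O(1/t)$, and $h_*(\rho)\ge\rho^{2k}$ on $[-1,1/2]$.*

Let $\bar q_{ij}$ be the Taylor polynomial of $q_{ij}$ of degree $2k-1$ at $\theta=0$. Define $\bar Q_{ij}$ from $\bar q_{ij}$ as $Q_{ij}$ is defined from $q_{ij}$. Put $T(S)=\operatorname{Av}\bar Q_{ij}$, and let $T_{\rm ran}$ be its mean for independent uniform points.

**Lemma 4.2.** *If $\sigma\le m^{-c_0}$, then $\bar Q_{ij}=\sum_{\ell\le2k}c_\ell\rho_{ij}^\ell+O(m^{-c})$ for every pair, and*
$$T(S)-T_{\rm ran}=\sum_{\ell<2k}c_\ell\frac{m\|\Delta_\ell\|^2-1}{m-1}+c_{2k}\mathcal E+O\Big(m^{-c}\Big(\frac1m+\mathcal E+\sum_{\ell<2k}\|\Delta_\ell\|^2\Big)\Big).$$

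**Lemma 4.3.** *For every $S$, every $\delta>0$ and every $\tau\in I$,*
$$\sum_{i<j:\,|\rho_{ij}|\le\delta}\Big|\rho_{ij}\int_0^{\theta_1}(q_{ij}-\bar q_{ij})\,d\theta\Big|\le t^C\delta\sum_{i<j}\rho_{ij}^{2k}\int_0^{\theta_1}q_{ij}\,d\theta+m^{-4}.$$

Call $S$ *incoherent* if, for a fixed $c_0>0$, every pair has $|\rho_{ij}|\le m^{-c_0}$ or $\rho_{ij}=-1$, and $\operatorname{Av}[\rho_{ij}^{2k}\mathbf 1_{\rho_{ij}\ne-1}]\le m^{-1-c_0}$. The preceding lemmas suffice for such sets.

**Lemma 4.4.** *(1) $w_0-W(m)=T_{\rm ran}+O(m^{-1-c})=O(m^{-c})$. Also $W'(n)\sim1/(mt)$ whenever $n\sim m$.*

*(2) If $S$ is incoherent, then*
$$(m-1)(w(S)-W(m))\ge\sum_{\ell<2k}c_\ell\big(1+(-1)^\ell a(S)-2m\|\Delta_\ell\|^2\big)-o(1).$$

An upper bound must allow arbitrary correlations. Put
$$\lambda=(\ln t)^2,\qquad\kappa=e^{-\lambda^3},\qquad\kappa'=\lambda^2/t^2.$$
A pair is *small* if $|\rho_{ij}|\le\kappa$, *negative* if $\rho_{ij}<-\kappa$, *medium* if $\kappa<\rho_{ij}\le\kappa'$, and *large* if $\rho_{ij}>\kappa'$. Let $\Gamma=\operatorname{Av}[Q_{ij}\mathbf 1_{\rm large}]\ge0$.

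**Lemma 4.5.** *If $w(S)\ge W(m)$, then $\sigma\le m^{-c}$.*

**Lemma 4.6.** *Suppose that $w(S)\ge W(m)$.*

*(1) Negative pairs satisfy $Q_{ij}\ge h(\rho_{ij})-m^{-c}$, and large pairs satisfy $Q_{ij}\ge e^{\lambda/4}$.*

*(2) $\operatorname{Av}[(h(\rho_{ij})-Q_{ij})\mathbf 1_{\rm medium}]\le o(1)(\mathcal E+\Gamma)$.*

Part (2) is the main step. Strongly correlated neighbors can reduce the contribution of a medium pair, and we show that those neighbors then contribute far more themselves.

**Lemma 4.7.** *If $w(S)\ge W(m)$, then*
$$(m-1)(w(S)-W(m))\le\sum_{\ell<2k}c_\ell\Big(1+(-1)^\ell a(S)-\frac m2\|\Delta_\ell\|^2\Big)+O(1).$$

The right side is at most $(1+o(1))c_{2k-1}$ in general, and at most $(2+o(1))c_{2k-2}$ when $a(S)=1$. By Lemma 4.4(1), multiplication by $t$ converts these into bounds on $B(S)$. Since $tc_{2k-1}\sim B_k$ and $2tc_{2k-2}\sim B_k^\pm$, and since $B(S)<0$ when $w(S)<W(m)$, Theorem 3.2(1) follows.

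## 5 Construction of Optimal Configurations

By Lemma 4.4(2), we need an incoherent set with $m\|\Delta_\ell\|^2=o(1)$ for all $\ell<2k$. Assume $\frac12d^{k-1+\varepsilon}\le m\le d^{k-\varepsilon}$. The construction has two ingredients.

(1) **(A code with small biases)** Let $M=\lceil\ln d\rceil$ and $D=Md$. Let $n_1$ and $n_2$ be the least powers of two exceeding $2D$ and $d^{\varepsilon/(4k)}$, respectively. The additive group $\mathbb V=\mathbb F_{n_1}^{k-1}\times\mathbb F_{n_2}^{2k-1}$ has size $N\le d^{k-1+\varepsilon/2}=o(m)$.

**Lemma 5.1.** *There is a set $\mathcal H\subset\mathbb V$ of size $n_1-1$ in which no nonempty subset of size less than $2k$ sums to zero, and for which $\sum_{\chi\ne1}\operatorname{bias}(\chi)^{2k}\le d^{-c}$. Here $\operatorname{bias}(\chi)$ is the mean over $\mathcal H$ of the character $\chi$ of $\mathbb V$.*

(2) **(A nearly linear map onto the sphere)** Quantile coupling and the central limit theorem give a randomized function $f$ of $M$ uniform signs $x_a$ such that $f\sim\mathcal N(0,1)$ and $\mathbb E(f-M^{-1/2}\sum_ax_a)^2=o(1)$. Split $x\in\{\pm1\}^D$ into $d$ blocks, apply $f$ independently to each block, and normalize. Call the resulting vector $\Psi(x,\omega)$, where $\omega$ is the auxiliary randomness. For uniform $x$, it is exactly uniform on $\mathbb S^{d-1}$.

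> **Algorithm 1: Configuration of $S$ via code cosets**
>
> 1. Run steps 2 and 3 in $\lfloor m/N\rfloor$ independent rounds.
> 2. Draw $v_1,\dots,v_D$ from $\mathcal H$ uniformly without replacement. Draw $x\in\{\pm1\}^D$ uniformly.
> 3. For each character $\chi$, put $x^\chi_a=x_a\chi(v_a)$ and output $\Psi(x^\chi,\omega_\chi)$, using fresh randomness $\omega_\chi$.
> 4. Add independent uniform unit vectors until there are $m$.

**Lemma 5.2.** *With probability $1-o(1)$, the output is incoherent, has $a(S)=0$, and satisfies $m\|\Delta_\ell\|^2=o(1)$ for all $\ell<2k$.*

Lemma 4.4 now gives $B(S)\ge(1-o(1))B_k$. For the antipodal case, run the algorithm with $m/2$ points and add their negatives. The set remains incoherent, its odd $\Delta_\ell$ vanish, and its even $\Delta_\ell$ are unchanged. Hence $B(S)\ge(1-o(1))B_k^\pm$. This proves Theorem 3.2(2).

## 6 Applications to Angle Testing

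### 6.1 Multi-Cross-Polytopes

The comparison kernel of Lu et al. satisfies $\mathbb EK_S^1(q,v)=J(S)\langle q,v\rangle$. The bonus is therefore the number of extra random vectors needed to produce the same mean signal.

**Corollary 6.1.** *Let $2d$ divide $m$ and $m\le d^{2-\varepsilon}$. With probability $1-o(1)$, a union of $m/(2d)$ independently rotated cross-polytopes has bonus $(2+o(1))\ln^2m$. No antipodal configuration improves on this by more than $o(\ln^2m)$.*

Indeed, the union has $\Delta_1=\Delta_2=\Delta_3=0$. With high probability, all inner products between different cross-polytopes are $O(t/\sqrt d)$, so the union is incoherent. Apply Lemma 4.4 and Theorem 3.2(1) with $k=2$. In particular, selecting the best of many trials, as in Algorithm 2 of Lu et al., cannot improve the leading term.

### 6.2 Optimal and Multi-Level Configurations

The term $\ell=2k-1$ in Lemma 4.7 gives the following result.

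**Corollary 6.2.** *For $d^{k-1+\varepsilon}\le m\le d^{k-\varepsilon}$, every maximizer of $J$ has $o(m)$ antipodal pairs and satisfies $m\|\Delta_{2k-1}\|^2=o(1)$.*

The KS2 test uses a product of configurations $S_1,\dots,S_L$ in dimension $d/L$. The lengths and directions of the subvectors of a uniform vector are independent. Hence $J$ of the product is a constant depending on $(d,L)$ times $\sum_lJ(S_l)$, and our results apply level by level.

## 7 Conclusions

We measured configurations by the number of random projection vectors they replace. Between consecutive powers of $d$, the largest advantage is an explicit multiple of a power of $\ln m$, and antipodality costs one logarithmic factor. The transitions at $m=d^{k+o(1)}$ and the superpolynomial range remain open.

## References

- N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.*, 1994.
- N. Alon and N. Kahale. Approximating the independence number via the ϑ-function. *Math. Program.*, 1998.
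- A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn and L. Schmidt. Practical and optimal LSH for angular distance. *NeurIPS*, 2015.
- V. Bentkus. Smooth approximations of the norm and differentiable functions with bounded support in Banach space $\ell_\infty^k$. *Lith. Math. J.*, 1990.
- P. Cameron, J.-M. Goethals and J. Seidel. Strongly regular graphs having strongly regular subconstituents. *J. Algebra*, 1978.
- H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 2007.
- P. Delsarte, J.-M. Goethals and J. Seidel. Spherical codes and designs. *Geom. Dedicata*, 1977.
- T. Dillon. Fixed-strength spherical designs. arXiv:2502.06002, 2025.
- S. Hoehner and G. Kur. On the optimality of random partial sphere coverings in high dimensions. arXiv:2501.10607, 2025.
- Z. Kabluchko, A. Litvak and D. Zaporozhets. Mean width of regular polytopes and expected maxima of correlated Gaussian variables. arXiv:1511.08479, 2015.
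- G. Kuperberg. Numerical cubature using error-correcting codes. *SIAM J. Numer. Anal.*, 2006.
- K. Lu, C. Xiao and Y. Ishikawa. Probabilistic kernel function for fast angle testing. arXiv:2505.20274, 2025.
- F. MacWilliams and N. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
- A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.
- N. Pham. Simple yet efficient algorithms for maximum inner product search via extreme order statistics. *KDD*, 2021.
- R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.

## A Notations

The proofs use the following additional notation.

| Notation | Explanation |
|---|---|
| $z_i$ | $(\tau-\sqrt\theta X_i)/s$ |
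| $\Pi,\ \Lambda$ | $\Pi=\prod_i\Phi(z_i)$ and $\Lambda=-\ln\Pi$ |
| $\Pi^*,\ \Lambda^*$ | The same, omitting the indices of a specified pair $i,j$ |
| $b_i,\ \tilde b_i$ | $b_i=\varphi(z_i)/(s\Phi(z_i))$ and $\tilde b_i=b_i\mathbf 1[\lvert z_i\rvert\le C_0t]$ |
| $\mathbb P_{ij},\ \mathbb E_{ij}$ | Probability and expectation given $Y_i=Y_j=\tau$ |
| $\mathcal M(i)$ | The indices forming a medium pair with $i$ |
| $\mathcal C(i)$ | The indices $l\ne i$ with $\rho_{il}>1/\lambda$ |

## B Proof of Lemmas

### B.1 Preliminaries and Equation (1)

We have $\tau_0\le t$, $\tau_0\sim t$ and $\Phi(\tau_0)^m\le m^{-4}$. The following facts hold for $\tau\in I$.

**(F1)** For fixed $n\ge1$, $|\Phi^{(n)}(\tau)|\le t^C/m$. For $-1\le\rho\le\kappa'$, $\int_0^1\varphi_{\theta\rho}\,d\theta\le e^{C\lambda^2}m^{-2}$.

**(F2)** A Gaussian with variance at most $1$ and mean at most $C\tau/\lambda$ has density at $\tau$, and tail beyond $\tau$, at most $m^{-1+o(1)}$.

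**(F3)** For every $i$, $\sum_l\rho_{il}^2\le m\sigma$. Indeed, $\sigma$ is the Hilbert–Schmidt norm of $\frac1m\sum_lu_lu_l^\top$, which bounds its operator norm.

**(F4)** $\max_i|X_i|\le4t$ with probability at least $1-m^{-10}$.

Conditioning on $g$ gives $V=\mathbb E\Pi$ and $q_{ij}=\mathbb E[\Pi b_ib_j]$. More generally, for any function $U\ge0$ of $g$,
$$\mathbb E[\Pi b_ib_jU]=\varphi_{\theta\rho_{ij}}\mathbb E_{ij}[\Pi^*U].\tag{2}$$
Mills' ratio gives $\varphi(z)/\Phi(z)\le C(1+|z|)(-\ln\Phi(z))$. Hence, for $K\ge1$,
$$\sum_ib_i\mathbf 1[|z_i|\le K]\le CK\Lambda/s.\tag{3}$$

**Truncation.** A derivative of $\Pi$ of bounded order, taken $n_i$ times in coordinate $i$, is at most
$$C\,\Pi\prod_{i:\,n_i\ge1}b_i\big((1+|z_i|)/s\big)^{n_i-1}$$
in absolute value. Suppose that $\Lambda>C_0t^2$, or that $|z_i|>C_0t$ for a differentiated coordinate. Since $s\ge m^{-5}$, this bound is then smaller than any prescribed power of $1/m$, provided the constant $C_0$ is large. In sums of polynomially many such terms, we may therefore replace $b_i$ by $\tilde b_i$ and assume $\Lambda\le C_0t^2$, at a total cost of at most $m^{-4}$. This statement and (3) also hold for $\Pi^*$ and $\Lambda^*$.

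To prove (1), note that $\mathbb E\max_iY_i=w(S)+O(tm^{-5})$ at $\theta=\theta_1$. Therefore
$$w_0-w(S)=\int_{\mathbb R}(V(\theta_1,\tau)-V(0,\tau))\,d\tau+O(m^{-3}).$$
The integral over $I$ is $\operatorname{Av}Q_{ij}$. The range $|\tau|>3t$ contributes $O(m^{-3})$. On $[-3t,\tau_0]$, use monotonicity in $\tau$ and $V(0,\tau_0)\le m^{-4}$.

### B.2 Proof of Lemma 4.1

By Plackett's identity, $c_\ell=\binom m2\frac1{\ell!}\int_I\Phi^{m-2}(\Phi^{(\ell)})^2\,d\tau$. On $I$ we have $|\Phi^{(\ell)}|\sim\tau^\ell p$. Substituting $x=mp(\tau)$ and applying dominated convergence gives
$$c_\ell\sim\frac1{2\,\ell!}\int_{mp(3t)}^{2t^2}\tau^{2\ell-1}xe^{-x}\,dx\sim\frac{t^{2\ell-1}}{2\,\ell!}.$$
Since $\int_{-1}^0\varphi_r\,dr=p^2$, the same substitution gives $h(-1)=O(1/t)$.

For $|r|\le1/2$ and fixed $n$, we have $\partial_r^n\varphi_r\sim(\tau/(1+r))^{2n}\varphi_r$ uniformly. Thus $h^{(2k)}$ is positive on $[-1/2,1/2]$ and at least $ct^{4k-1}$ on $[-t^{-2},t^{-2}]$. Taylor's formula with integral remainder gives $h_*(\rho)\ge ct^{4k-3}\rho^{2k}$ for $|\rho|\le1/2$.

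For $\rho<-1/2$, we have $h(\rho)\ge h(-1)$. The positive term $-c_{2k-1}\rho^{2k-1}$ tends to infinity and dominates the other terms of $h_*$. ∎

### B.3 Proof of Lemma 4.2

We have $\bar q_{ij}=\sum_{n<2k}\frac{\theta^n}{n!}\partial_i\partial_j\mathcal L^n\prod_l\Phi(\tau_l)$ at $\tau_l=\tau$. By (F1), a term involving $v$ distinct indices is a product of correlations times a coefficient of size at most $t^Cm^{-v}$.

The terms involving only $i,j$ contribute $\sum_{\ell\le2k}c_\ell(\theta_1\rho_{ij})^\ell$ to $\bar Q_{ij}$. Any further index occurs in some correlation, and averaging over it gains a factor $\sqrt\sigma$ by (F3). This proves the first statement.

Summing over pairs gives $T(S)=\sum_Ha_H\operatorname{inj}(H)$ with $|a_H|\le t^C$. Here $H$ runs over multigraphs with $1$ to $2k$ edges and no loops or isolated vertices. The quantity $\operatorname{inj}(H)$ is the average product of the correlations on the edges, over injective labelings by points of $S$. The coefficients $a_H$ do not depend on $S$.

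**Case 1: two vertices joined by $\ell$ edges.** Here $a_H=c_\ell\theta_1^\ell$. Let $\nu_\ell=\|M_\ell\|^2$, which is the mean of $\rho^\ell$ for two independent uniform points. Since $\langle u^{\otimes\ell},M_\ell\rangle$ is constant on the sphere, $\Delta_\ell\perp M_\ell$. Hence
$$\operatorname{Av}\rho_{ij}^\ell-\nu_\ell=\frac{m\|\Delta_\ell\|^2-1+\nu_\ell}{m-1}.$$
For $\ell<2k$, use this with $\nu_\ell\le1/d$. For $\ell=2k$, the left side is $\mathcal E-\nu_{2k}$, and $\nu_{2k}\le Cd^{-k}\le m^{-1-c}$.

**Case 2: at least three vertices.** Allowing non-injective labelings changes the average by $O(\sigma/m+m^{-2})$. Indeed, after one identification of vertices some edge still joins distinct labels, and its mean absolute correlation is $O(\sigma)$.

The unrestricted average is the contraction along $H$ of the tensors $M_{\deg v}+\Delta_{\deg v}$. Expand it multilinearly. The term without $\Delta$ is the value for independent uniform points. Terms with exactly one $\Delta$ vanish by rotation invariance.

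By repeated Cauchy–Schwarz, a loopless contraction is at most the product of the norms of its tensors. Each remaining term has two factors $\Delta$ and a third factor of norm at most $\max(d^{-1/2},\sqrt\sigma)$. These terms total $O(m^{-c}\sum_{\ell\le2k}\|\Delta_\ell\|^2)$. Finally, $\|\Delta_{2k}\|^2\le\mathcal E+1/m$. ∎

### B.4 Proof of Lemma 4.3

Taylor's formula gives
$$\int_0^{\theta_1}(q_{ij}-\bar q_{ij})\,d\theta=\int_0^{\theta_1}\frac{(\theta_1-\theta)^{2k}}{(2k)!}\,\mathbb E[\partial_i\partial_j\mathcal L^{2k}\Pi]\,d\theta .$$
Expand $\mathcal L^{2k}$, truncate, and bound $|\rho_{ij}|$ by $\delta$. The product of the other $2k$ correlations is at most the sum of their $2k$-th powers.

Fix one of these correlations, $\rho_{ab}$, and the pattern of coincidences among the $4k+2$ indices. Retain the factor $\Pi b_ab_b$. Each repetition of an index costs $Ct/s$. Summing over each new index costs $Ct^3/s$ by (3). There are $4k$ such factors, so the sum is at most $t^Cs^{-4k}\Pi b_ab_b$. The weight $(\theta_1-\theta)^{2k}\le s^{4k}$ cancels the power of $s$. Take expectations and sum over $a,b$. ∎

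### B.5 Proof of Lemma 4.4

Let $S$ be incoherent. Then $\sigma\le m^{-c}$ and $\mathcal E\le2/m$. By Lemma 4.3 with $\delta=m^{-c_0}$ and (F1), the non-antipodal pairs have total Taylor remainder $O(m^{-1-c})$ at each $\tau\in I$. Antipodal pairs contribute nonpositively to $\partial_\theta V$.

At $\tau_0$, every term of $\bar q_{ij}$ contains a factor $\Phi(\tau_0)^{m-O(1)}=O(m^{-4})$. It follows that $V(\theta_1,\tau_0)=O(m^{-1-c})$. Equation (1) and the first statement of Lemma 4.2 now give
$$w_0-w(S)\le T(S)-\frac{a(S)}{m-1}\sum_{\ell\le2k}(-1)^\ell c_\ell+O(m^{-1-c}),\tag{4}$$
with equality up to the error term when $a(S)=0$.

(1) With probability at least $1-m^{-10}$, independent uniform points satisfy $|\rho_{ij}|\le Ct/\sqrt d$ for all pairs, and so are incoherent. For every $S$ we have $0\le w(S)\le t$ and $|T(S)|\le t^C\sigma$. Taking expectations in (4) proves the first assertion.

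The same argument applies to any size in $[m/2,2m]$. The classical expansion of the expected Gaussian maximum then gives $W(\lfloor xm\rfloor)-W(m)=(\ln x+o(1))/t$ for fixed $x\in[1/2,2]$. Concavity of $W$ yields the assertion about $W'$.

(2) Substitute Lemma 4.2 and part (1) into (4). The terms with $c_{2k}$ cancel, because $\mathcal E=a(S)/(m-1)+O(m^{-1-c})$. ∎

### B.6 Proof of Lemma 4.5

We use the following product inequality. It is Lemma 4.1 in Mulgund (2026), a specialization of a theorem of Milman, Nakamura and Tsuji.

*Let $X$ be a centered Gaussian vector with unit variances and possibly singular covariance. Let $f_i\ge0$ be bounded and log-concave, with $\mathbb Ef_i(X_i)>0$ and $\mathbb E[X_if_i(X_i)]=0$. Then $\mathbb E\prod_if_i(X_i)\ge\prod_i\mathbb Ef_i(X_i)$.*

For $y>0$, define
$$\psi(y)=\min_a\ln\mathbb E[e^{aX_1}\mathbf 1_{X_1\le y}]=\min_a\{a^2/2+\ln\Phi(y-a)\}.$$

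**Claim:** For positive $y_i$, $\ln\mathbb P[X_i\le y_i\text{ for all }i]\ge\sum_i\psi(y_i)$.

**Proof of Claim:** We adapt Mulgund's tilting argument. The minimizer satisfies $a=\varphi(y-a)/\Phi(y-a)=\psi'(y)>0$, and it makes $e^{ax}\mathbf 1_{x\le y}$ centered. Also $\psi\le0$, and the choice $a=1/y$ shows that $\psi(y)\to-\infty$ as $y\downarrow0$.

Hence $H(v)=\sum_i\psi(y_i+\langle v,u_i\rangle)-\|v\|^2/2$ has a maximizer $v$ in its open domain. Put $y_i'=y_i+\langle v,u_i\rangle$ and $a_i=\psi'(y_i')$. Stationarity gives $v=\sum_ia_iu_i$. The product inequality and a Gaussian shift give
$$e^{\sum_i\psi(y_i')}\le\mathbb E\big[e^{\langle v,g\rangle}\mathbf 1[X_i\le y_i'\ \forall i]\big]=e^{\|v\|^2/2}\,\mathbb P[X_i\le y_i\ \forall i].$$
The claim follows from $H(v)\ge H(0)$.

For large $y$, the convex function minimized in $\psi(y)$ has second derivative at least $1/2$ on $|a|\le1$. Thus $\psi(y)\ge\ln\Phi(y)-C\varphi(y)^2$.

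Take $\theta=t^{-8}$ and $\tau\in I$. Represent $X$ in distribution as $\sqrt\theta X+sX'$ with an independent copy $X'$, and apply the claim to $X'$. Let $\Xi=\sum_ip(z_i)$ and $\mu=\mathbb E\Xi=mp(\tau)\le2t^2$.

On the event (F4), $z_i=\tau+O(t^{-3})$, so $p(z_i)=p(\tau)(1+O(t^{-2}))$ and $|\Xi-\mu|\le C$. For bounded $x$, we have $e^{-x}\ge1-x+cx^2$. Since $\Xi\le m$ always, we obtain
$$V(1,\tau)\ge e^{-\mu}(1+c\operatorname{Var}\Xi)-t^C/m .$$
By Mehler's formula, in which each sum over $i,j$ is nonnegative,
$$\operatorname{Var}\Xi=\sum_{n\ge1}\frac{\theta^n\Phi^{(n)}(\tau)^2}{n!}\sum_{i,j}\rho_{ij}^n\ge\tfrac12\theta^2\mu^2\sigma^2 .$$
Now use $V(0,\tau)\le e^{-\mu}$ and integrate over $\tau$, treating the tails as in B.1. The interval on which $1\le\mu\le2$ has length of order $1/t$. Hence $w_0-w(S)\ge t^{-C}\sigma^2-t^C/m$. The left side is at most $O(m^{-c})$ by Lemma 4.4(1). ∎

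### B.7 Proof of Lemma 4.6(1)

By Lemma 4.5 and (F1), pairs with $\rho_{ij}<0$ contribute at most $m^{-c}$ to $\operatorname{Av}|Q_{ij}|$. By (1) and Lemma 4.4(1), $\operatorname{Av}Q_{ij}\le m^{-c}$. Hence $\operatorname{Av}|Q_{ij}|\le m^{-c}$, and so
$$\int_I\sup_{\theta\le\theta_1}\big|V(\theta,\tau)-\Phi(\tau)^{m-2}\big|\,d\tau\le m^{-c}.\tag{5}$$

**Claim:** If $|\theta\rho_{ij}|\le1/2$, then $G_{ij}\le V+m^{-c}$. If $\theta\le1/\lambda$, then also $G_{ij}\ge V-m^{-c}$.

**Proof of Claim:** Let $\gamma_l=(\rho_{il},\rho_{jl})^\top$, and let $A$ be the covariance matrix of $(Y_i,Y_j)$. The conditional law of the other coordinates is realized by
$$Y_l+\theta\gamma_l^\top A^{-1}(\tau-Y_i,\tau-Y_j)^\top.$$
By (F3), all but $2m\sqrt\sigma$ indices have $\|\gamma_l\|\le\sigma^{1/4}$. Except with probability $m^{-10}$, these coordinates move by at most $Ct\sigma^{1/4}$. By (F1) and union bounds, the conditional probability that they are all at most $\tau$ is $V+O(m^{-c})$. This proves the upper bound. If $\theta\le1/\lambda$, (F2) applies to each remaining coordinate $l\ne i,j$, and a union bound proves the lower bound.

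For a negative pair, substitute $r=\theta\rho_{ij}$ in $Q_{ij}$. Use the claim and (5) for $r\ge-1/2$. For the remaining range, use $\int_{-1}^{-1/2}\varphi_r\,dr\le t^Cm^{-4}$. This gives $Q_{ij}\ge h(\rho_{ij})-m^{-c}$.

For a large pair, keep only $r\le\lambda/t^2$, where $\theta\le1/\lambda$. The claim and (5) give $Q_{ij}\ge h(\lambda/t^2)-m^{-c}$. On the upper half of this range, $\varphi_r\ge e^{\lambda/3}\varphi_0$. Thus $h(\lambda/t^2)\ge c_1e^{\lambda/3}\lambda/(2t^2)\ge2e^{\lambda/4}$. ∎

### B.8 Proof of Lemma 4.6(2)

The fraction of medium pairs is at most $\kappa^{-2k}\mathcal E$. An error of $O(e^{-\lambda^4})$ for each medium pair therefore averages to $o(\mathcal E)$. Put
$$\beta_i=\sum_{l\in\mathcal C(i)}\tilde b_l,\qquad\Gamma_i=\sum_{l\in\mathcal C(i)}\iint q_{il}.$$
Then
$$\sum_i\iint\mathbb E[\Pi b_i\beta_i]\le\sum_i\Gamma_i\le2\lambda\Gamma.\tag{6}$$

**Step 1: the rate of decrease of $G_{ij}$.** Fix a medium pair. With $\gamma_l$ and $A$ as in B.7, the conditional means and covariances of the other coordinates are
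$$\mu_l=\frac{\theta\tau(\rho_{il}+\rho_{jl})}{1+\theta\rho_{ij}},\qquad K_{ll'}=\theta\rho_{ll'}+s^2\mathbf 1_{l=l'}-\theta^2\gamma_l^\top A^{-1}\gamma_{l'}.$$
Their $\theta$-derivatives are $\mu_l'=O(t\|\gamma_l\|)$ and $K_{ll'}'=\rho_{ll'}\mathbf 1_{l\ne l'}+O(\|\gamma_l\|\|\gamma_{l'}\|)$. Gaussian differentiation gives
$$G_{ij}'=-\sum_l\mu_l'\partial_lG_{ij}+\tfrac12\sum_{l,l'}K_{ll'}'\partial_l\partial_{l'}G_{ij}.$$
Mixed derivatives with $l\ne l'$ are nonnegative. Truncation and (3) therefore give
$$-G_{ij}'\le\mathbb E_{ij}\Big[\Pi^*\Big(\frac{Ct}s(1+\Lambda^*)\sum_l\|\gamma_l\|\tilde b_l+\sum_{\rho_{ll'}<0}|\rho_{ll'}|\tilde b_l\tilde b_{l'}\Big)\Big]+m^{-4},$$
where all indices differ from $i,j$, and we may assume $\Lambda^*\le C_0t^2$.

Consider indices outside $\mathcal C(i)\cup\mathcal C(j)$. The quantity $\mathbb E_{ij}[\Pi^*b_l]$ is at most the conditional density of $Y_l$ at $\tau$, which is at most $m^{-1+o(1)}$ by (F2). Also $\sum_l\|\gamma_l\|\le2m\sqrt\sigma$.

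If two such indices have $\rho_{ll'}<0$, then $K_{ll'}\le C/\lambda$. Their covariance matrix has determinant at least $s^4$, and their means are at most $2\tau/\lambda$. Their joint density at $(\tau,\tau)$ is thus at most $s^{-2}m^{-2+o(1)}$. Also $\sum|\rho_{ll'}|\le m^2\sigma$.

Using Lemma 4.5 for these terms and (3) for the rest, we obtain
$$-G_{ij}'\le\frac{m^{-c}}{s^2}+\frac{Ct}s\,\mathbb E_{ij}[\Pi^*(1+\Lambda^*)(\beta_i+\beta_j)].\tag{7}$$

**Step 2: integration.** Write $\rho=\rho_{ij}$. Since $G_{ij}=\Phi^{m-2}$ at $\theta=0$,
$$h(\theta_1\rho)-Q_{ij}=\binom m2\rho\iint(-G_{ij}')\int_\theta^{\theta_1}\varphi_{\theta'\rho}\,d\theta'.$$
The inner integral is at most $2s^2e^{9\lambda^2s^2}\varphi_{\theta\rho}$, and $h(\rho)-h(\theta_1\rho)\le m^{-c}$. The first term of (7) contributes at most $m^{-c}$. By (2) and $\rho\le\lambda^2/t^2$, it remains to show that
$$\frac{\lambda^2}t\sum_i\sum_{j\in\mathcal M(i)}\iint s\,e^{9\lambda^2s^2}\,\mathbb E[\Pi b_ib_j(1+\Lambda^*)\beta_i]\le o(1)(\mathcal E+\Gamma).\tag{8}$$

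Let $\Omega_{ij}$ be the event that $\Lambda\le\lambda^5$ and that the following condition holds:

- if $s^2\le1/t$, then $|z_j|\le4\sqrt t$;
- if $s^2>1/t$, then $\sum_{l\in\mathcal M(i)}b_l\le\kappa$.

**Step 3: the contribution of $\Omega_{ij}$.** Sum over $j$ first. If $s^2\le1/t$, then (3) gives $\sum_jb_j\mathbf 1_{\Omega_{ij}}\le C\sqrt t\,\lambda^5/s$, and the exponential in (8) is bounded. If $s^2>1/t$, the sum is at most $\kappa$. By (6), the contribution to (8) is at most
$$C\big(\lambda^{13}t^{-1/2}+\lambda^8e^{9\lambda^2}\kappa\big)\Gamma=o(1)\Gamma.$$

**Step 4: the complementary event.** By (3), $\Pi^*(1+\Lambda^*)\beta_i\le(Ct/s)e^{-\Lambda^*/2}$. By (2), the remaining contribution is at most
$$e^{C\lambda^2}\sum_i\sum_{j\in\mathcal M(i)}\iint\varphi(\tau)^2\,\mathbb E_{ij}\big[e^{-\Lambda^*/2}\mathbf 1_{\Omega_{ij}^c}\big].\tag{9}$$
We may assume $\tau\le3t-1$, since otherwise $\varphi(\tau)^2\le m^{-4}$.

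Under $\mathbb P_{ij}$, each of $z_i,z_j$ is Gaussian with mean $s\tau/(1+\theta\rho)$ and variance at most $1$. If $\Lambda>\lambda^5$, then either $\Lambda^*>\lambda^5/2$ or $\min(z_i,z_j)<-c\lambda^{5/2}$. This event contributes at most $e^{-c\lambda^5}$ to the expectation in (9).

If $s^2\le1/t$, the mean of $z_j$ lies in $[0,3\sqrt t]$. Thus $|z_j|>4\sqrt t$ has probability at most $e^{-ct}$.

Suppose that $s^2>1/t$. The mean of $z_j$ is at least $\sqrt t/2$, so $b_j\le\kappa/3$ except with probability $e^{-ct}$. By (F3), $|\mathcal M(i)|\le m\sigma/\kappa^2\le m^{1-c}$. For $l\in\mathcal M(i)\setminus(\mathcal C(j)\cup\{j\})$, (F2) bounds both $\mathbb P_{ij}[z_l<0]$ and $\mathbb E_{ij}[b_l\mathbf 1_{z_l\ge0}]$ by $m^{-1+o(1)}$. These $b_l$ therefore sum to at most $\kappa/3$ except with probability $m^{-c}$. The next claim handles the remaining indices.

**Claim:** If $s^2>1/t$ and $\tau_0\le\tau\le3t-1$, then
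$$\mathbb P_{ij}\Big[\sum_{l\in\mathcal M(i)\cap\mathcal C(j)}b_l>\kappa/3\Big]\le e^{-\sqrt t/4}+m^{o(1)}\frac{\Gamma_j}{\varphi(\tau)}.$$

Given the claim, (9) is at most
$$o(1)\mathcal E+m^{-1+o(1)}\sum_j|\mathcal M(j)|\,\Gamma_j\le o(1)(\mathcal E+\Gamma),$$
by (6) and $|\mathcal M(j)|\le m^{1-c}$. This proves (8).

**Proof of Claim:** We first remove the conditioning on $Y_i$ and raise the threshold slightly. Fix $\tau'\in[\tau+t^{-1/2},\tau+2t^{-1/2}]$. For a standard Gaussian vector $g_0$, the vector
$$g(\theta,y)=g_0+\big(\sqrt\theta\,y+(\sqrt{1-\theta}-1)\langle g_0,u_j\rangle\big)u_j$$
has the law of $g$ given $Y_j=y$. Starting from $g(\theta,\tau)$, further conditioning on $Y_i=\tau$ is realized by adding
$$\frac{\sqrt\theta\,(\tau-Y_i)}{1-\theta^2\rho^2}\,(u_i-\theta\rho u_j).$$

Discard an event of probability $O(m^{-10})$ so that $\max_l|\langle g_0,u_l\rangle|\le4t$ and $|Y_i|\le Ct$. For $l\in\mathcal M(i)$, the displayed addition changes $X_l$ by $O(t\kappa')$. Removing it and replacing $\tau$ by $\tau'$ changes $z_l$ by $O(t^{-1/2}/s)=O(1)$.

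Here $|z_l|\le Ct^{3/2}$, and the derivative of $\ln(\varphi/\Phi)$ is $O(1+|z|)$. So $\ln b_l$ changes by $O(t^{3/2})$.

For $0\le\theta'\le1-1/t$, let $\Sigma(\theta')$ be $\sum_{l\in\mathcal C(j)}b_l$, evaluated with parameters $(\theta',\tau')$ at $g(\theta',\tau')$. The event in the claim implies
$$\Sigma(\theta)\ge\zeta:=e^{-t^{7/4}}=m^{-o(1)}.$$
On the other hand, $\Sigma(0)\le m^{-c}$ by (F1) and (F3). Moreover, $\ln\Sigma$ is $t^C$-Lipschitz in $\sqrt{\theta'}$. Thus $\Sigma(\theta')\in[\zeta/2,\zeta]$ on a set of $\theta'$ of measure at least $t^{-C}$. The probability in the claim is consequently at most
$$O(m^{-10})+t^C\int_0^{1-1/t}\mathbb P[\zeta/2\le\Sigma(\theta')\le\zeta]\,d\theta'.\tag{10}$$

Now work at $(\theta',\tau')$, conditionally on $Y_j=\tau'$. If $\Sigma\le\zeta$, then $\prod_{l\in\mathcal C(j)}\Phi(z_l)\ge1/2$.

The expected number of indices $l\notin\mathcal C(j)\cup\{j\}$ with $Y_l>\tau'$ is at most $Ce^{-\sqrt t/2}$. Indeed, those with $|\rho_{jl}|\le t^{-2}$ contribute at most $Cmp(\tau')\le Ct^2e^{-\tau_0/\sqrt t}$. The rest contribute at most $m^{-c}$ by (F2) and (F3). By Markov's inequality, the product of $\Phi(z_l)$ over these indices is at least $1/2$ except with probability $Ce^{-\sqrt t/2}$. Therefore
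$$\mathbb P[\zeta/2\le\Sigma\le\zeta]\le Ce^{-\sqrt t/2}+\frac8\zeta\,\mathbb E\Big[\Sigma\prod_{l\ne j}\Phi(z_l)\Big]=Ce^{-\sqrt t/2}+\frac{8}{\zeta\,\varphi(\tau')}\sum_{l\in\mathcal C(j)}q_{jl}(\theta',\tau').$$
Insert this into (10) and average over $\tau'$. Since $\varphi(\tau')\ge m^{-o(1)}\varphi(\tau)$, the claim follows. ∎

### B.9 Proof of Lemma 4.7

Put $U_{ij}=c_{2k}\rho_{ij}^{2k}+Q_{ij}-\bar Q_{ij}$. We bound its average over each class of pairs.

**Case 1: small pairs.** By Lemma 4.3 and (F1),
$$\operatorname{Av}[|Q_{ij}-\bar Q_{ij}|\mathbf 1_{\rm small}]\le t^C\kappa(e^{C\lambda^2}\mathcal E+\Gamma)+m^{-3}=o(1)(\mathcal E+\Gamma)+m^{-3}.$$
Up to this error, these pairs contribute at least $\operatorname{Av}[\rho_{ij}^{2k}\mathbf 1_{\rm small}]$.

**Case 2: negative and medium pairs.** Their fraction is at most $\kappa^{-2k}\mathcal E$. By Lemmas 4.2 and 4.6, we may bound $U_{ij}$ below by $h_*(\rho_{ij})$, with total error $o(1)(\mathcal E+\Gamma)$.

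**Case 3: large pairs.** Here $|\bar Q_{ij}|\le t^C\le Q_{ij}/2$, so $U_{ij}\ge\rho_{ij}^{2k}+Q_{ij}/2$.

Apply $h_*(\rho)\ge\rho^{2k}$, but retain the exact value at $\rho=-1$. This gives
$$\operatorname{Av}U_{ij}\ge\frac{\mathcal E}2+\frac\Gamma4+\frac{a(S)}{m-1}(h_*(-1)-1)-m^{-3}.$$
By (1), $w_0-w(S)\ge T(S)-c_{2k}\mathcal E+\operatorname{Av}U_{ij}-O(m^{-3})$. Substitute Lemmas 4.2 and 4.4(1). The error $O(m^{-c}\mathcal E)$ is absorbed by $\mathcal E/2$, and each error $O(m^{-c}\|\Delta_\ell\|^2)$ by half of the corresponding main term. We obtain
$$(m-1)(W(m)-w(S))\ge\sum_{\ell<2k}c_\ell\Big(\frac m2\|\Delta_\ell\|^2-1\Big)+a(S)h_*(-1)-O(1).$$
Finally, $h_*(-1)=-\sum_{\ell<2k}(-1)^\ell c_\ell+O(1/t)$. ∎

### B.10 Proof of Lemma 5.1

We use two standard facts about $\mathbb F_n$, where $n$ is a power of two (MacWilliams and Sloane, 1977). By the BCH bound, any $2r$ of the vectors $(y,y^3,\dots,y^{2r-1})$ with distinct $y\ne0$ are linearly independent over $\mathbb F_2$. By the Weil–Carlitz–Uchiyama bound, $|\sum_y(-1)^{\operatorname{Tr}P(y)}|\le(\deg P-1)\sqrt n$ for every polynomial $P$ of odd degree.

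Let $\eta(y)=(y,y^3,\dots,y^{4k-3})$ for $y\in\mathbb F_{n_2}^*$. Split $\mathbb F_{n_2}^*$ into $E_0,E_1$ according to $\operatorname{Tr}(y^{4k-1})$. By the Weil bound, every nontrivial character has mean $O(n_2^{-1/2})$ on each $\eta(E_b)$. Let $\xi=\eta(y_0)+\eta(y_1)$ with independent uniform $y_b\in E_b$. Every nontrivial character then has mean $O(1/n_2)$ at $\xi$.

No $2k-1$ values of $\xi$, with repetitions allowed, sum to zero. Such a sum involves at most $4k-2$ vectors $\eta(y)$, and some $y\in E_0$ occurs an odd number of times.

Take
$$\mathcal H=\{(y,y^3,\dots,y^{2k-3};\ \xi_y):y\in\mathbb F_{n_1}^*\},$$
where the $\xi_y$ are independent copies of $\xi$. The first component excludes zero sums of size at most $2k-2$. The second excludes size $2k-1$.

The expected bias of a character is $O(n_1^{-1/2})$ if it is nontrivial on the first component. It is $O(1/n_2)$ for the other $n_2^{2k-1}-1$ nontrivial characters. By Hoeffding's inequality, some choice of the $\xi_y$ puts all biases within $C\sqrt{(\ln d)/n_1}$ of their expectations. For this choice,
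$$\sum_{\chi\ne1}\operatorname{bias}(\chi)^{2k}\le C/n_2+N(C\ln d/n_1)^k\le d^{-c}.\qquad∎$$

### B.11 Proof of Lemma 5.2

**Moments.** Fix $\ell<2k$. Let $P(x)\in\mathbb R^d$ be the vector of block sums divided by $\sqrt D$. The choice of $f$ and concentration of the Gaussian norm give $\mathbb E\|\Psi-P\|^2=o(1)$. Since $\|P\|$ has bounded moments of every order, Hölder's inequality gives
$$\delta:=\mathbb E\|\Psi^{\otimes\ell}-P^{\otimes\ell}\|^2=o(1).$$

Let $\Theta(x)=\mathbb E_\omega\Psi^{\otimes\ell}-M_\ell$. It has mean zero. Because $P^{\otimes\ell}$ has degree at most $\ell$, the Fourier–Walsh mass of $\Theta$ above degree $\ell$ is at most $\delta$. The mean conditional variance of $\Psi^{\otimes\ell}$ given $x$ is also at most $\delta$. For one round of the algorithm, orthogonality of characters gives
$$\mathbb E\Big\|\sum_\chi\big(\Psi(x^\chi,\omega_\chi)^{\otimes\ell}-M_\ell\big)\Big\|^2\le N\delta+N^2\sum_{\emptyset\ne A\subseteq[D]}\mathbb P\Big[\sum_{a\in A}v_a=0\Big]\|\widehat\Theta(A)\|^2 .$$

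The probability vanishes when $|A|<2k$. Otherwise, condition on all but $2k$ of the $v_a$ with $a\in A$. At least half of $\mathcal H$ remains available. The law of the remaining $2k$ vectors therefore has bounded density with respect to independent uniform sampling from $\mathcal H$. By Fourier inversion, the probability is at most $CN^{-1}\sum_\chi\operatorname{bias}(\chi)^{2k}\le C/N$.

Each round thus contributes $O(N\delta)$. The rounds are independent and centered, and fewer than $N=o(m)$ points are added in step 4. Hence $\mathbb E[m\|\Delta_\ell\|^2]=o(1)$, and Markov's inequality applies.

**Inner products.** Two outputs that do not belong to the same round are independent and uniform. Their inner product is $O(t/\sqrt d)$ except with probability $m^{-10}$.

Consider distinct characters $\chi,\chi'$ in one round. Given the $v_a$, the $d$ products of corresponding unnormalized coordinates are independent and uniformly subexponential. The product belonging to a block has mean
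$$\sum_{\emptyset\ne A\subseteq\text{block}}\hat f(A)^2\prod_{a\in A}(\chi\chi')(v_a),$$
where $\hat f(A)$ are the Fourier coefficients of $\mathbb E_\omega f$, so that $\sum_A\hat f(A)^2\le1$.

Comparison with sampling with replacement shows that this expression has expectation at most $|\operatorname{bias}(\chi\chi')|+O(M^2/n_1)$ in absolute value. Its average over the blocks changes by at most $4/d$ when two elements of $\mathcal H$ are interchanged. Apply Azuma's inequality to the $D$ draws, and then Bernstein's inequality to the products and to the two squared norms. Except with probability $m^{-10}$, the inner product of the two outputs satisfies
$$|\rho|\le2|\operatorname{bias}(\chi\chi')|+Ct^2/\sqrt d .$$

A union bound and Lemma 5.1 give $\max_{i\ne j}|\rho_{ij}|\le m^{-c}$ and
$$\mathcal E\le Cd^{-c}/m+Ct^{4k}/d^k\le m^{-1-c}.$$
The output is therefore incoherent and has no antipodal pair. ∎
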